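# The One-Third Regularity Threshold of Multi-step Sampling with the Posterior Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step consistency sampling alternates between adding Gaussian noise and mapping the result back to the data. A recent analysis under the variance exploding process models this map by the posterior mean. For a smooth density, a diffusion approximation then predicts that many steps sample the square of the density. We ask how regular the data must be for this prediction to hold, and prove that Hölder exponent $1/3$ is the exact threshold in every dimension. Above it, the output converges to the normalized square at a polynomial rate. At exponent $1/3$, a uniformly small perturbation of the log-density can move the output arbitrarily close to any prescribed distribution, although the score is exact. Below it, for generic data, every distribution on a ball is a limit point of the outputs. The same threshold governs half-denoising and annealed Langevin dynamics with step size proportional to the noise variance, which are asymptotically unbiased on smooth data. The cause is a probability current that is cubic in the oscillation of the density, like the energy flux in Onsager's conjecture.

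## 1 INTRODUCTION

Diffusion models generate samples by removing noise in many small steps. Consistency models (Song et al., 2023) instead learn a consistency function, which sends a noisy point to the end of its probability flow trajectory. Their multi-step sampler repeatedly adds fresh noise to the current sample and applies this function, at decreasing noise levels.

*The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process*, cited below as [DC], studies this sampler with two steps. To justify a time-dependent Lipschitz constant, it identifies the consistency function with the posterior mean. These maps differ. For standard Gaussian data at noise level $\tau$, without early stopping, they are $y/\sqrt{1+\tau^2}$ and $y/(1+\tau^2)$. Still, the identification defines a natural sampler that needs no distillation, and the Gaussian example suggests a correction:

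- **The posterior mean.** Adding noise and applying $y+\tau^2\nabla\log q_\tau(y)$ is a Langevin step for $q_\tau^2$, where $q_\tau$ is the noised density. One expects the squared data density in the limit.
- **The half-denoiser.** The map $y+\frac12\tau^2\nabla\log q_\tau(y)$ matches the consistency function to first order in $\tau^2$ on smooth data. One expects the data density in the limit.

Both predictions treat the score as constant across one step. However, a step has length of order $\tau$, and $q_\tau$ retains the features of the data at exactly that scale. Lowering the noise never separates the two scales. This raises our question:

*How regular must the data be for the multi-step sampler to reach its predicted limit, and what does it generate otherwise?*

**Theorem (Informal).** *Consider positive densities $\rho$ with Gaussian tails, and run the posterior-mean sampler for $N$ steps on the EDM grid. If $\log\rho$ is locally $\alpha$-Hölder with $\alpha>1/3$, the output converges to $\rho^2/\int\rho^2$ at a polynomial rate. For $\alpha=1/3$, arbitrarily small perturbations of smooth data keep the output close to any prescribed density for all large $N$.*

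Table 1: Behavior as $N\to\infty$. Here $\kappa=2$ for the posterior mean, $\kappa=1$ for half-denoising and Langevin steps, and $a$ is the EDM parameter.

| Hölder exponent | Output | Complexity | Reference |
|---|---|---|---|
| $1/2\le\alpha\le1$ | $\propto\rho^\kappa$ | $\tilde O(\epsilon^{-(2+1/a)/\alpha})$ | Theorem 1 |
| $1/3<\alpha<1/2$ | $\propto\rho^\kappa$ | $\tilde O(\epsilon^{-(2+1/a)/(3\alpha-1)})$ | Theorem 1 |
| $\alpha=1/3$ | Can stay near any prescribed law | No guarantee | Theorem 2 |
| $\alpha<1/3$, generic | Every law on a ball is a limit point | No limit | Corollary 1 |

In summary:

- We prove convergence for all $\alpha>1/3$. The range below $1/2$ rests on an exact cancellation in the quadratic part of the discretization error.
- We compute the cubic part in closed form and use it to steer the sampler at $\alpha=1/3$.
- We show that halving the drift, or shrinking the step by any fixed factor, leaves the threshold unchanged.

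## 2 RELATED WORK

**Multi-step sampling and denoising.** Error bounds for multi-step consistency sampling appear in Lyu et al. (2024), [DC], Jain et al. (2025) and Spagnoletti et al. (2026). They control the output through the errors of a learned map. The work closest to our samplers is that of Hyvärinen (2024), who proposes half-denoising and analyzes its bias by a small-noise expansion. Beyler and Bach (2025) compare one step of full and half-denoising under different regularity assumptions. The limit $\rho^\kappa$ for smooth data is a routine diffusion approximation, and we do not claim it as new. To our knowledge, the threshold and the behavior at and below it are new.

**Distributional drifts.** The score of an $\alpha$-Hölder density has regularity $\alpha-1$. The mollified Euler schemes of De Angelis et al. (2022) and Chaparro Jáquez et al. (2023) treat general drifts over a finite horizon. They stay within drift regularity above $-1/2$, which corresponds to $\alpha>1/2$. Delarue and Diel (2016) reach $\alpha>1/3$ in continuous time, for time-dependent drifts with a rough path structure. Our threshold comes from discretization alone, since continuous-time Langevin dynamics for $q_\tau^\kappa$ preserves that density for every $\tau$.

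**Borrowed ideas.** Alternating diffusion with motion in an asymmetric potential is known to create a current. This is the flashing ratchet (see Reimann, 2002). A cubic flux with critical exponent $1/3$ is central to Onsager's conjecture for the Euler equations (Constantin, E and Titi, 1994). Our sum of interacting waves is modeled on the lacunary example of Eyink (1994). Correctors come from homogenization (Bensoussan et al., 1978), and our entropy recursion is in the spirit of Vempala and Wibisono (2019).

## 3 THE DENOISER AND THE MULTI-STEP SAMPLER

### 3.1 THE DENOISER

Let the data have density $\rho$ on $\mathbb R^d$. The variance exploding process has marginals $q_\tau=\rho*\varphi_\tau$, where $\varphi_\tau$ is the density of $\mathcal N(0,\tau^2I)$. For a fixed $\eta\in(0,1]$, define
$$f_\tau(y)=y+\eta\tau^2\nabla\log q_\tau(y).$$
By Tweedie's formula, $\eta=1$ gives the posterior mean.

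### 3.2 THE SAMPLER

Fix $\beta>0$, $T>0$ and $a\ge1$. With independent standard Gaussians $Z_n$, set
$$X_0=0,\qquad X_n=f_{\tau_n}(X_{n-1}+\beta\tau_nZ_n),\qquad \tau_n=T\Big(\frac{N+1-n}{N}\Big)^a. \tag{1}$$
The levels form the EDM grid of Karras et al. (2022). Let $p_N$ be the law of $X_N$, and put
$$\kappa=2\eta/\beta^2 .$$

The choice $\eta=\beta=1$ is the multi-step sampler of [DC] with the posterior mean. The choice $\eta=1/2$, $\beta=1$ is half-denoising. More generally, $\beta^2=2\eta$ gives annealed Langevin dynamics with the step size rule of Song and Ermon (2019), with the noise added before the drift.

**Notation.** We write $\mathbb B_R$ for the open ball of radius $R$ and $\|\cdot\|_{C^\alpha}$ for the Hölder norm. The case $\alpha=0$ is the supremum norm, and $\alpha=1$ means Lipschitz. Constants may depend on the data and on $d,\eta,\beta,T,a$, unless stated otherwise. Put $D=\tau\nabla$ and $\ell=\log(1/\tau)$. For a matrix field, $(D\cdot S)_i=\sum_lD_lS_{il}$.

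- For a smooth family $F=F_\tau(x)$, the notation $F=\mathcal O(\theta)$ means $|(\tau\partial_\tau)^lD^mF|\le C_{l,m}\theta(\tau)$ for all $l,m\ge0$, all $x$ and all small $\tau$. We write $\mathcal O(\tau^\infty)$ if this holds for every power of $\tau$.
- A *local operator* is a finite sum of maps of the form
$$(F_1,\dots,F_n)\mapsto\int\prod_{p=1}^n(D^{m_p}F_p)(x+\tau z_p)\,\Gamma(dz),$$
acting on components. Here $\Gamma$ is a fixed signed measure with all absolute moments finite.

Local operators are closed under composition, and they send inputs $\mathcal O(\theta_p)$ to $\mathcal O(\prod_p\theta_p)$. Moving a fixed $C_c^\infty$ factor from an input to the outside creates an error smaller by a factor $\tau$. If the inputs are $\mathcal O(\tau^\infty)$ outside a ball, so is the output outside any larger ball. These facts follow from the Leibniz rule and the moment condition.

We use the symmetric measure and the local operator
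$$G=\frac{\beta^2}2\int_0^1\mathcal N(0,s\beta^2I)\,ds,\qquad \mathcal GF(x)=\int F(x+\tau z)\,G(dz).$$
At frequency $\xi$, with $k=\tau\xi$, the multiplier of $\mathcal G$ is $g(k)=(1-e^{-\beta^2|k|^2/2})/|k|^2$. Since $1/g(k)-|k|^2$ is a Schwartz function, $\mathcal G^{-1}$ is also local.

## 4 THE LIMIT OF MULTI-STEP SAMPLING

We isolate the effect of roughness by keeping the density positive and its tail simple.

**Assumption 1.** *The density is $\rho(x)\propto e^{-|x|^2/2+u(x)}$, where $u\in C^\alpha(\mathbb R^d)$ vanishes outside $\mathbb B_R$.*

The data may be multimodal, and the Gaussian tail may carry arbitrarily little mass.

**Theorem 1.** *Let Assumption 1 hold with $\alpha\in(1/3,1]$. Put $\gamma=\min\{\alpha,3\alpha-1\}$ and $\pi=\rho^\kappa/\int\rho^\kappa$. For all large $N$,*
$$\mathrm{KL}(p_N\|\pi)^{1/2}\le C\,N^{-\frac{a\gamma}{2a+1}}\log^2N .$$
*The same bound holds for the total variation and Wasserstein-2 distances.*

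### 4.1 ROUGH DATA CAN STEER THE SAMPLER

**Theorem 2.** *Fix $d,\eta,\beta$. Let $u_0\in C_c^\infty(\mathbb B_R)$, let $\nu$ be any probability density on $\mathbb B_R$, and let $\epsilon>0$ and $0\le\alpha'<1/3$. There is $u\in C^{1/3}$, compactly supported in $\mathbb B_R$, such that for all $T$ and $a$,*
$$\|u-u_0\|_{C^{\alpha'}}\le\epsilon,\qquad \limsup_{N\to\infty}\mathrm{TV}(p_N,\nu)\le\epsilon .$$

For example, the data density can be within a factor $1.01$ of the standard Gaussian everywhere, while the sampler puts $99\%$ of its output in a tiny ball far in the tail.

**Corollary 1.** *Let $0\le\alpha<1/3$, and let $\mathcal X$ be the closure of $C_c^\infty(\mathbb B_R)$ in $C^\alpha$. For all $u$ in a dense $G_\delta$ subset of $\mathcal X$, every probability measure on $\overline{\mathbb B}_R$ is a weak limit of a subsequence of $(p_N)$.*

**Remark 1.** In Theorem 2 the score is exact and $f_\tau$ is $(1+O(\tau^{1/3}))$-Lipschitz, by (9) below. This is far smaller than the order $\tau^{-2}$ allowed in [DC]. The failure builds up over many steps, so it does not concern the two-step bound of that paper. Nor does it concern discretizations of the reverse process whose step becomes negligible relative to the noise level.

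### 4.2 PROOF SKETCH AND MAIN TECHNIQUE

Throughout the proofs,
$$\omega=\tau^\alpha,\qquad U=\log(e^u*\varphi_\tau).$$
The rough part of one denoising step is the displacement $\tau b$, with $b=\eta DU=\mathcal O(\omega)$. We look for a density $e^W$ that one step almost preserves.

**The flux of one step.** For any smooth function $W$ and vector field $b$, put $\delta_zW(x)=W(x+\tau z)-W(x)$ and
$$j(W,b)=\int e^{\delta_zW}\,DW(x+\tau z)\,G(dz)-\int_0^1e^{\delta_{sb(x)}W}\operatorname{adj}(I+sDb)\,b\,ds ,$$
where $\operatorname{adj}$ denotes the adjugate matrix.

**Lemma 1.** *(a) For $\mu=e^W$ and $f=\mathrm{id}+\tau b$,*
$$\mu*\varphi_{\beta\tau}-(\mu\circ f)\det\nabla f=D\cdot(\mu\,j(W,b)).$$

*(b) If $DW,b=\mathcal O(\omega)$, then*
$$j(W,b)=\mathcal GDW-b+j_2+j_3+\mathcal O(\omega^4),$$
*where $j_2$ and $j_3$ are local operators in $(DW,b)$, of degrees two and three.*

*(c) If $b$ is a gradient, then $j_2=D\cdot S(DW,b)$ for a local quadratic operator $S$.*

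A smooth change of $W$ of size one changes the flux by order $\tau$. Flux errors are therefore harmless when they are $o(\tau)$. The linear term vanishes for $W=\eta\mathcal G^{-1}U$. The quadratic term has size $\tau^{2\alpha}$, which would suggest the threshold $1/2$. However, it is a divergence, and a small correction of $W$ removes its effect. The cubic term has size $\tau^{3\alpha}$, and its mean need not vanish.

**Lemma 2.** *Let $d=\tau=1$ and $b=\eta(A\cos kx+B\sin2kx)'$. Suppose $W_\varepsilon$ is $2\pi/k$-periodic and smooth in $(\varepsilon,x)$, with $W_0=0$ and $j(W_\varepsilon,\varepsilon b)=O(\varepsilon^3)$. Then the average over a period is*
$$\langle j(W_\varepsilon,\varepsilon b)\rangle=-\varepsilon^3\,\frac{\eta^3k^5A^2B}{4\cosh(\beta^2k^2/2)}+O(\varepsilon^4).$$

For Theorem 2, we place such a pair of waves at every scale and in every coordinate direction. Varying $B$ in space then prescribes an additional drift.

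**From flux to output.** Both theorems follow from the next statement.

**Proposition 1.** *Let Assumption 1 hold with $\alpha\in[1/3,1]$, and let $b=\eta DU$. Suppose that for small $\tau$ there are a function $W$ and an antisymmetric matrix field $\Omega$, supported in $\mathbb B_{R+1}$, such that:*

1. *$|W|\le M$, and $DW,\ \tau\partial_\tau W,\ \Omega$ are $\mathcal O(\omega)$.*
2. *The residual $r=j(W,b)-D\cdot\Omega-\Omega DW$ satisfies $|r|+|Dr|\le\tau\zeta(\tau)$, with $\zeta$ nondecreasing.*

*Let $W_0$ be the uniform limit of $W$ as $\tau\to0$, and let $\pi\propto e^{W_0-\kappa|x|^2/2}$. There are $c_0,C_0>0$, depending only on $d,\eta,\beta,M$, such that if $\zeta(0+)<c_0$, then for large $N$*
$$\mathrm{KL}(p_N\|\pi)^{1/2}\le C_0\zeta(\tau_*)+C\tau_*^\alpha,\qquad \tau_*=C\Big(\frac{\log N}N\Big)^{\frac a{2a+1}} .$$

## 5 CONCLUSION

Multi-step sampling with the posterior mean converges to the squared density above Hölder exponent $1/3$. At that exponent, fine oscillations of the data can determine the output. The same is true for the corrected samplers that recover smooth data exactly in the limit.

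**Future work and limitation.** We assume a positive density with a Gaussian tail, whereas [DC] assumes bounded support. Boundaries and singular data are not covered. We do not track the dependence of constants on the dimension, and we do not prove that the rates in Theorem 1 are optimal. Theorem 2 is asymptotic, and the effect may require many more steps than are used in practice.

# APPENDIX

## A THE ANALYSIS OF THE SAMPLER

This part uses Lemmas 3 and 4 from Appendix D. Fix $\chi\in C_c^\infty(\mathbb B_{R+1})$ equal to one on $\mathbb B_{R+1/2}$. Define
$$b=\eta DU,\qquad W^{(1)}=\eta\mathcal G^{-1}U,\qquad S=S(DW^{(1)},b).$$
By Lemma 3 and $\mathcal G^{-1}1=2/\beta^2$,
$$W^{(1)}=\kappa U+\mathcal O(\omega),\qquad \mathcal GDW^{(1)}=b,\qquad S=\mathcal O(\omega^2). \tag{2}$$
Both $W^{(1)}$ and $S$ are $\mathcal O(\tau^\infty)$ outside $\mathbb B_{R+1/2}$. In particular, $\chi W^{(1)}=W^{(1)}+\mathcal O(\tau^\infty)$.

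### A.1 PROOF OF THEOREM 1

Apply Lemma 4 to $S$. It gives $V$ and $\Omega$, both $\mathcal O(\omega^2\ell)$. Put $W=\chi W^{(1)}+V$. Condition 1 of Proposition 1 holds, and $W_0=\kappa u$.

Adding $V$ changes $j_2$ by $\mathcal O(\omega^3\ell)$. By Lemma 1, (2) and $\tau\le\omega$,
$$j(W,b)=\mathcal GDV+D\cdot S+\mathcal O(\omega^3\ell)=D\cdot\Omega+\mathcal O(\omega^3\ell).$$
Also $\Omega DW=\mathcal O(\omega^3\ell)$. Thus condition 2 holds with $\zeta=C\tau^{3\alpha-1}\ell$, and Proposition 1 gives the entropy bound. The other two bounds follow from Pinsker's inequality and Lemma 5. ∎

### A.2 PROOF OF THEOREM 2

**The data.** Let $\rho_0$ be the density defined by $u_0$. Choose $\Phi\in C_c^\infty(\mathbb B_R)$ such that the density proportional to $\rho_0^\kappa e^\Phi$ is within $\epsilon/3$ of $\nu$ in total variation. To do so, approximate $\nu$ in $L^1$ by $h\rho_0^\kappa$ with $0\le h\in C_c^\infty(\mathbb B_R)$, and take $\Phi=\log(1+th)$ with $t$ large.

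Define
$$\psi(k)=\frac{\eta^3k^4e^{-3k^2}}{4\cosh(\beta^2k^2/2)},\qquad\bar\psi=\int_0^\infty\psi(k)\,\frac{dk}k>0 .$$
Take a transcendental $\lambda>1$ and an integer $n_0\ge1$, both to be fixed later. Choose $A\in C_c^\infty(\mathbb B_R)$ equal to one on the support of $\Phi$. Set
$$B=\frac{\beta^2\log\lambda}{2\bar\psi}\nabla\Phi,\qquad u_1(x)=\sum_{i=1}^d\sum_{n\ge n_0}\lambda^{-n/3}\big[A(x)\cos(\lambda^nx_i)+B_i(x)\sin(2\lambda^nx_i)\big],$$
and let $u=u_0+u_1$.

The increments of $u_1$ over a distance $t\le1$ are at most $C\sum_n\lambda^{-n/3}\min\{1,\lambda^nt\}\le Ct^{1/3}$. Hence $u\in C^{1/3}$, and we work with $\omega=\tau^{1/3}$. Moreover,
$$\|u_1\|_{C^{\alpha'}}\le C\sum_{n\ge n_0}\lambda^{-n(1/3-\alpha')}\longrightarrow0\quad\text{as }n_0\to\infty. \tag{3}$$

**Wave series.** Write $u_1=\sum_{\xi\in\Xi}|\xi|^{-1/3}c_\xi(x)e^{\mathrm i\xi\cdot x}$, where
$$\Xi=\{\pm\lambda^ne_i,\ \pm2\lambda^ne_i:\ n\ge n_0,\ i\le d\}.$$
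The amplitudes $c_\xi$ belong to a finite subset of $C_c^\infty(\mathbb B_R)$. A *series of degree $n$* is an expression
$$\tau^{n/3}\sum_{\xi_1,\dots,\xi_n\in\Xi}c_{\xi_1}(x)\cdots c_{\xi_n}(x)\,\sigma(\tau\xi_1,\dots,\tau\xi_n)\,e^{\mathrm i(\xi_1+\dots+\xi_n)\cdot x},$$
whose symbol satisfies, for all $l$ and $m$,
$$\big|(t\partial_t)^l\sigma(tk_1,\dots,tk_n)\big|_{t=1}\le C_{l,m}\prod_p|k_p|^{2/3}(1+|k_p|)^{-m}.$$

Since $\Xi$ is a finite union of geometric progressions, we have, uniformly in $\tau$ and $L\ge1$,
$$\sum_{\xi}\frac{|\tau\xi|^{2/3}}{(1+|\tau\xi|)^2}\le C,\qquad \sum_{|\tau\xi|\notin[1/L,L]}\frac{|\tau\xi|^{2/3}}{(1+|\tau\xi|)^2}\le CL^{-2/3}. \tag{4}$$
A series of degree $n$ is therefore $\mathcal O(\tau^{n/3})$. A local operator maps series of total degree $n$ to a series of degree $n$, plus an error $\mathcal O(\tau^{1+n/3})$. The new symbol is computed as if the amplitudes were constant. Indeed, each derivative $Dc_\xi$ or difference $c_\xi(x+\tau z)-c_\xi(x)$ gains a factor $\tau$.

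By Lemma 3, $b=\eta D(u_1*\varphi_\tau)+\mathcal O(\tau^{2/3})$. With $k=\tau\xi$,
$$(c_\xi e^{\mathrm i\xi\cdot x})*\varphi_\tau=e^{\mathrm i\xi\cdot x}\Big[c_\xi(x)e^{-|k|^2/2}+\int\big(c_\xi(x+\tau z)-c_\xi(x)\big)e^{\mathrm ik\cdot z}\varphi_1(z)\,dz\Big].$$
Integration by parts bounds the last integral, and each of its scaled derivatives, by $C_m\tau(1+|k|)^{-m}$. Hence $b$ is, up to $\mathcal O(\tau^{2/3})$, the series of degree one with symbol $\mathrm i\eta k|k|^{-1/3}e^{-|k|^2/2}$. It follows that
$$S=S^0+\mathcal O(\tau),$$
where $S^0$ is a series of degree two.

**The quadratic correction.** Consider a term of $S^0$ with matrix symbol $\sigma$ and total frequency $\xi\ne0$. With $v=\xi/|\xi|$,
$$\sigma v=(v\cdot\sigma v)v+(\sigma v\otimes v-v\otimes\sigma v)v .$$
Let $V^0$ and $\Omega^0$ be the series of degree two with symbols $-(v\cdot\sigma v)/g(\tau\xi)$ and $\sigma v\otimes v-v\otimes\sigma v$. Terms with $\xi=0$ are omitted. Both series are real and supported in $\mathbb B_R$, the second is antisymmetric, and
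$$\mathcal GDV^0+D\cdot S^0=D\cdot\Omega^0+\mathcal O(\tau^{5/3}).$$

Put $W'=\chi W^{(1)}+V^0+\Phi$. Lemma 1 gives
$$j(W',b)-D\cdot\Omega^0-\Omega^0DW'=\frac{\beta^2}2\tau\nabla\Phi+D\cdot(S-S^0)+\Theta+\mathcal O(\tau^{4/3}). \tag{5}$$
Here $\Theta$ is a series of degree three. It collects the leading parts of $j_3$, of the cross terms between $DW^{(1)}$ and $DV^0$ in $j_2$, and of $-\Omega^0DW^{(1)}$.

**The resonant terms.** Let $\Theta_{\rm res}$ consist of the terms with $\xi_1+\xi_2+\xi_3=0$. In such a triple, no coordinate axis can occur exactly once. Since $\lambda$ is transcendental, no power of $\lambda$ can occur exactly once either. So the triple is a permutation of $\pm(\lambda^n,\lambda^n,-2\lambda^n)e_i$.

Symbols are computed with constant amplitudes. We can therefore find the contribution of a pair $(i,n)$ by running the same construction at unit scale, without $\chi$ and $\Phi$, on
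$$U=\varepsilon(A'\cos kx_i+B'\sin2kx_i),$$
where
$$k=\tau\lambda^n,\qquad A'=\lambda^{-n/3}e^{-k^2/2}A,\qquad B'=\lambda^{-n/3}e^{-2k^2}B_i,$$
and $A,B_i$ are frozen. In this problem the flux is parallel to $e_i$, so $\Omega^0=0$. The linear and quadratic terms of the flux vanish exactly. The contribution we seek is the mean of its $\varepsilon^3$ coefficient, which Lemma 2 evaluates. Using $A^2B=B$ and $\lambda^{-n}=\tau/k$, we get
$$\Theta_{\rm res}=-\tau B(x)\sum_{n\ge n_0}\psi(\tau\lambda^n). \tag{6}$$

**The oscillating terms.** In each other term of $\Theta$, let $\sigma$ be the vector symbol and put $k=\tau(\xi_1+\xi_2+\xi_3)\neq0$. Split the term with weights $E=e^{-\tau^{-1/3}|k|^2}$ and $1-E$.

The parts weighted by $E$ sum to $o(\tau)$ uniformly in $x$, and so do their $D$-derivatives. To see this, fix $L$. The triples with all $|\tau\xi_p|\in[1/L,L]$ have finitely many shapes up to scaling. They therefore satisfy $|k|\ge c_L>0$, and $E\to0$ uniformly on them. By (4), the other triples contribute at most $C\tau L^{-2/3}$. Now let $L\to\infty$.

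The parts weighted by $1-E$ sum to $D\cdot S'+\mathcal O(\tau^{11/6})$, where $S'$ has coefficients $-\mathrm i(1-E)\,\sigma\otimes k/|k|^2$. The factor $(1-E)/|k|$ and its $\tau\partial_\tau$-derivatives are $O(\tau^{-1/6})$. Hence $S'=\mathcal O(\tau^{5/6})$.

Apply Lemma 4 to $S-S^0+S'$, obtaining $V$ and $\Omega^1$ of size $\mathcal O(\tau^{5/6}\ell)$. Set $W=W'+V$ and $\Omega=\Omega^0+\Omega^1$. The new nonlinear terms are $\mathcal O(\tau^{7/6}\ell)$. By (5) and (6), the residual is
$$r=\frac{\beta^2}2\tau\nabla\Phi\,\Big[1-\frac{\log\lambda}{\bar\psi}\sum_{n\ge n_0}\psi(\tau\lambda^n)\Big]+o(\tau),\qquad Dr=o(\tau). \tag{7}$$

**The choice of parameters.** The sum in (7) is a Riemann sum in the variable $\log k$, with mesh $\log\lambda$. The missing terms $n<n_0$ tend to zero with $\tau$. The bracket is thus at most $(\log\lambda/\bar\psi)\int_0^\infty|\psi'|+o(1)$ in absolute value. So Proposition 1 applies with
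$$W_0=\kappa u+\Phi,\qquad \zeta(0+)\le C_\Phi\log\lambda,$$
where $C_\Phi$ does not depend on $\lambda$ or $n_0$.

Put $M=\kappa(\|u_0\|_\infty+1)+\|\Phi\|_\infty+1$. This fixes $c_0$ and $C_0$. Choose $\lambda$ so that $C_\Phi\log\lambda<\min\{c_0,\epsilon/(3C_0)\}$. Then use (3) to choose $n_0$ so large that $\|u_1\|_{C^{\alpha'}}\le\min\{1,\epsilon\}$ and $\pi\propto\rho^\kappa e^\Phi$ is within $2\epsilon/3$ of $\nu$.

We now have $|W|\le M$ for small $\tau$. Proposition 1 and Pinsker's inequality give $\limsup_N\mathrm{TV}(p_N,\pi)\le\epsilon/3$. ∎

### A.3 PROOF OF COROLLARY 1

Take densities $\nu_1,\nu_2,\dots$ that are weakly dense among the probability measures on $\overline{\mathbb B}_R$. Let $\mathcal U_{l,m}$ be the set of $u\in\mathcal X$ for which some $p_N$ with $N\ge m$ has Prokhorov distance less than $1/m$ from $\nu_l$.

Uniform convergence of $u$ implies locally uniform convergence of each $f_\tau$. Using the same noises in (1) shows that $p_N$ is weakly continuous in $u$. Hence $\mathcal U_{l,m}$ is open. It is dense by Theorem 2, whose examples lie in $\mathcal X$ by (3). Baire's theorem applied to $\bigcap_{l,m}\mathcal U_{l,m}$ completes the proof. ∎

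## B THE FLUX OF ONE STEP

**Proof of Lemma 1.** (a) The heat equation gives $\mu*\varphi_{\beta\tau}-\mu=D\cdot\mathcal GD\mu$. For $f^s=\mathrm{id}+s\tau b$, Jacobi's formula and the Piola identity $\sum_i\partial_i(\operatorname{adj}\nabla f^s)_{il}=0$ give
$$\partial_s\big[(\mu\circ f^s)\det\nabla f^s\big]=D\cdot\big[(\mu\circ f^s)\operatorname{adj}(\nabla f^s)\,b\big].$$
Integrate over $s\in[0,1]$ and subtract.

(b) Put $w=DW$, so that $\delta_zW=\int_0^1z\cdot w(x+t\tau z)\,dt$. In the first integral defining $j$, expand the exponential to second order. The resulting remainder and its scaled derivatives are bounded by $C\omega^4(1+|z|)^Ce^{C|z|}$, which is integrable against $G$.

In the second integral, $\delta_{sb}W=s\,b\cdot w+\mathcal O(\omega^3)$. The matrix $\operatorname{adj}(I+Q)$ is a polynomial in $Q$ with linear part $(\operatorname{tr}Q)I-Q$. Collecting terms by degree proves (b), with
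$$j_2=\int H_z\,G(dz)-\tfrac12\big[(D\cdot b)b-(Db)b\big],\qquad H_z(x)=\delta_zW(x)\,w(x+\tau z).$$

(c) Since $Db$ is symmetric, the bracket equals $D\cdot(b\otimes b-|b|^2I)$. For the integral, observe that
$$H_z(x)+H_{-z}(x+\tau z)=\delta_zW(x)\big[w(x+\tau z)-w(x)\big]=\tfrac12D(\delta_zW)^2 .$$
Also $H_{-z}(x+\tau z)-H_{-z}(x)=D\cdot\int_0^1H_{-z}(x+t\tau z)\otimes z\,dt$. By the symmetry of $G$, we obtain $j_2=D\cdot S$ with
$$S=\int\Big[\tfrac14(\delta_zW)^2I-\tfrac12\int_0^1H_{-z}(x+t\tau z)\otimes z\,dt\Big]G(dz)-\tfrac12\big(b\otimes b-|b|^2I\big).\qquad∎$$

**Proof of Lemma 2.** Write $\mu=e^{W_\varepsilon}=1+\varepsilon\mu_1+\varepsilon^2\mu_2+O(\varepsilon^3)$. In one dimension,
$$\mu j=\mathcal G\mu'-\int_x^{x+\varepsilon b}\mu=\mathcal G\mu'-\varepsilon b\mu-\tfrac12\varepsilon^3b^2\mu_1'+O(\varepsilon^4).$$
The first two orders vanish, so $\mathcal G\mu_1'=b$ and $\mathcal G\mu_2'=b\mu_1$. Since $\mathcal G$ is symmetric,
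$$\langle b\mu_2\rangle=-\langle\mu_1\,\mathcal G\mu_2'\rangle=-\langle b\mu_1^2\rangle .$$
The $\varepsilon^3$ coefficient of $\langle j\rangle$ equals that of $\langle\mu j\rangle$, which is
$$\langle b\mu_1^2\rangle-\tfrac12\langle b^2\mu_1'\rangle. \tag{8}$$

Put $y=e^{-\beta^2k^2/2}$, $m_1=k^2/(1-y)$ and $m_2=4k^2/(1-y^4)$. Then $\mu_1=\eta(m_1A\cos kx+m_2B\sin2kx)$, up to a constant that does not affect (8). Direct integration gives
$$\langle b\mu_1^2\rangle=\tfrac12\eta^3kA^2B\,m_1(m_1-m_2),\qquad \langle b^2\mu_1'\rangle=-\tfrac12\eta^3k^3A^2B\,(2m_1+m_2).$$
So (8) equals $\frac12\eta^3k^5A^2B$ times
$$\frac1{(1-y)^2}-\frac4{(1-y)(1-y^4)}+\frac1{1-y}+\frac2{1-y^4}=\frac{-y(1-y)(1-y^2)}{(1-y)(1-y^4)}=-\frac y{1+y^2}.$$
Finally, $y/(1+y^2)=1/(2\cosh(\beta^2k^2/2))$. ∎

## C FROM THE FLUX TO THE OUTPUT DISTRIBUTION

We prove Proposition 1. Numbered constants depend only on $d,\eta,\beta,M$. Let $\mu=\mu_\tau$ be the probability density proportional to $e^{W-\kappa|x|^2/2}$, and put
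$$\mu^+=\mu*\varphi_{\beta\tau},\qquad\mu^-=(\mu\circ f_\tau)\det\nabla f_\tau .$$

**The Gaussian background.** Completing the square in $q_\tau$ gives $f_\tau=\mathrm{id}+\tau\tilde b$, where
$$\tilde b(x)=-\frac{\eta\tau x}{1+\tau^2}+\frac1{\sqrt{1+\tau^2}}\,b_{\tau'}\Big(\frac x{1+\tau^2}\Big),\qquad\tau'=\frac\tau{\sqrt{1+\tau^2}}. \tag{9}$$
Thus $\nabla f_\tau=I+O(\omega)$ uniformly. For small $\tau$, the map $f_\tau$ is a diffeomorphism that pushes $\mu^-$ to $\mu$. On bounded sets, $\tilde b=b-\eta\tau x+\mathcal O(\tau\omega)$.

Let $\tilde\jmath=j(\log\mu,\tilde b)$. Cutting off $|x|^2$ and $\tilde b-b$ outside $\mathbb B_{R+4}$ changes $\tilde\jmath$ on $\mathbb B_{R+3}$ by $\mathcal O(\tau^\infty)$. So Lemma 1(b) applies on that ball. The two Gaussian contributions to the linear term cancel, because $\mathcal G(\kappa\tau x)=\eta\tau x$. Since $\omega^4\le\tau\omega$, we get $\tilde\jmath=j(W,b)+\mathcal O(\tau\omega)$ there. Consequently,
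$$J:=\mu\tilde\jmath-D\cdot(\mu\Omega)=\mu\,\big(r+\mathcal O(\tau\omega)\big)\quad\text{on }\mathbb B_{R+3}.$$
By Lemma 1(a) and antisymmetry, $\mu^+-\mu^-=D\cdot J$.

Let $F=\chi'J$, where $0\le\chi'\le1$ is smooth, supported in $\mathbb B_{R+3}$ and equal to one on $\mathbb B_{R+2}$. We claim that, with $\tilde\zeta=C_1\zeta+C\omega$ and for small $\tau$,
$$|F|\le\tau\tilde\zeta\mu^+,\qquad\log\frac{\mu^+}{\mu^-}\le\frac{D\cdot F}{\mu^+}+\tau^2\tilde\zeta^2(1+|x|^2). \tag{10}$$

On $\mathbb B_{R+3}$ we have $\mu^+/\mu=1+O(\omega)$. This gives the first bound, and also $|D\cdot J|\le\tau\tilde\zeta\mu^+$. On $\mathbb B_{R+2}$, the second bound follows from $-\log(1-t)\le t+t^2$ for $|t|\le1/2$.

Outside $\mathbb B_{R+2}$, the terms involving $W$ and $U$ change $\log\mu^\pm$ by at most $C\tau^4(1+|x|^2)$. Without those terms, $\mu^+$ and $\mu^-$ are the same multiple of centered Gaussian densities with variances
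$$\kappa^{-1}+\beta^2\tau^2\qquad\text{and}\qquad\kappa^{-1}\Big(1-\frac{\eta\tau^2}{1+\tau^2}\Big)^{-2}.$$
These differ by $O(\tau^4)$, so $|\log(\mu^+/\mu^-)|\le C\tau^4(1+|x|^2)$. On the annulus $\mathbb B_{R+3}\setminus\mathbb B_{R+2}$, both integrals defining $\tilde\jmath$ equal $-\eta\tau x+O(\tau^3)$. Hence $J=O(\tau^3)$ and $D\cdot F=\chi'(\mu^+-\mu^-)+D\chi'\cdot J=O(\tau^4)$ there. Since $\tau\le\omega$, this proves (10).

**The entropy of one step.** Let $X\sim p$ with $\mathrm{KL}(p\|\mu)<\infty$. Let $p^+$ be the law of $Y=X+\beta\tau Z$, and let $p'$ be the law of $f_\tau(Y)$. Put
$$h=p^+/\mu^+,\qquad H=\mathrm{KL}(p^+\|\mu^+),\qquad\mathcal I=\mathbb E_{p^+}|D\log h|^2 .$$

By Tweedie's formula, $\beta^2\tau^2\nabla\log h(y)=\mathbb E_p[X|y]-\mathbb E_\mu[X|y]$. The posterior $\mu(\cdot|y)$ is a Gaussian with covariance at most $\beta^2\tau^2I$, reweighted by $e^W$. Lemma 5 therefore gives
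$$|D\log h(y)|^2\le2e^{2M}\beta^{-2}\,\mathrm{KL}\big(p(\cdot|y)\,\|\,\mu(\cdot|y)\big).$$
By the chain rule for relative entropy,
$$H+2c_1\mathcal I\le\mathrm{KL}(p\|\mu).$$

The density $\mu^+$ is also a Gaussian reweighted by a factor in $[e^{-M},e^M]$. Lemma 5 gives $\tau^2H\le C_2\mathcal I$, and the Gibbs variational inequality gives $\mathbb E|Y|^2\le C_2(1+H)$. In particular,
$$(1+c_2\tau^2)(H+c_1\mathcal I)\le\mathrm{KL}(p\|\mu).$$

Now use (10) and integrate by parts:
$$\begin{aligned}\mathrm{KL}(p'\|\mu)&=H+\mathbb E_{p^+}\log\frac{\mu^+}{\mu^-}\\&\le H+\tau\tilde\zeta\sqrt{\mathcal I}+C_3\tau^2\tilde\zeta^2(1+H)\\&\le H+c_1\mathcal I+C_4\tau^2\tilde\zeta^2(1+H).\end{aligned}$$
If $c_0$ is small enough, there is thus $\tau_0\in(0,T)$ such that for all $\tau\le\tau_0$,
$$\mathrm{KL}(p'\|\mu)\le e^{-4c_3\tau^2}\,\mathrm{KL}(p\|\mu)+C_4\tau^2\tilde\zeta^2. \tag{11}$$

**Changing the noise level.** Suppose $\log(\mu/\mu')$ has oscillation $o$. Hoeffding's lemma gives $\mathrm{KL}(\mu\|\mu')\le o^2/8$. With Pinsker's inequality,
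$$\mathrm{KL}(p\|\mu')\le\mathrm{KL}(p\|\mu)+\frac{o^2}8+o\,\mathrm{TV}(p,\mu)\le\big(\mathrm{KL}(p\|\mu)^{1/2}+o\big)^2. \tag{12}$$
By condition 1, the oscillation between consecutive levels is $o_n\le C(\tau_{n-1}^\alpha-\tau_n^\alpha)$.

Put $s_n=\mathrm{KL}(\mathrm{Law}(X_n)\|\mu_{\tau_n})^{1/2}$, and suppose $\tau_m\le\tau_0$. For $n>m$, (11) and (12) give
$$s_n\le e^{-c_3\tau_n^2}\max\{s_{n-1}+o_n,\ C_5\tilde\zeta(\tau_m)\}.$$
By induction,
$$s_n\le C_5\tilde\zeta(\tau_m)+C\tau_m^\alpha+s_m\exp\Big(-c_3\sum_{m<l\le n}\tau_l^2\Big). \tag{13}$$

**The initial error.** For $\tau\in[\tau_0,T]$, formula (9) gives $|f_\tau(y)|\le(1-c)|y|+C$. So $\mathbb E|X_n|^2\le C$ as long as $\tau_n>\tau_0$, uniformly in $N$.

Let $m_0$ be the first index with $\tau_{m_0}\le\tau_0$. For large $N$ we have $\tau_{m_0}\ge\tau_0/2$. The noisy input at that step then has bounded density and bounded second moment, while $\log\mu^-\ge-C(1+|x|^2)$. Hence $s_{m_0}\le C$, and (13) gives $s_n\le C$ for all $n\ge m_0$.

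Finally, let $m$ be the first index with $\tau_m\le\tau_*$. On the grid (1), $\sum_{l>m}\tau_l^2\ge cN\tau_*^{2+1/a}$ for large $N$. If the constant in $\tau_*$ is large enough, the last term of (13) at $n=N$ is at most $C/N$. One more use of (12) replaces $\mu_{\tau_N}$ by $\pi$, at cost $C\tau_N^\alpha$. ∎

## D AUXILIARY LEMMAS

**Lemma 3.** *Under Assumption 1 with $\alpha>0$,*
$$|U-u|\le C\omega,\qquad DU,\ \tau\partial_\tau U=\mathcal O(\omega),\qquad U-u*\varphi_\tau=\mathcal O(\omega^2).$$
*Moreover, $U=\mathcal O(\tau^\infty)$ outside $\mathbb B_{R+1/4}$.*

**Proof.** Each scaled derivative of $\varphi_\tau$ is $\varphi_\tau$ times a polynomial in $x/\tau$. Fix $x_0$ and subtract $u(x_0)$ from both $u$ and $U$. Then $e^u=1+u+e_2$, with $|u(x)|\le C|x-x_0|^\alpha$ and $|e_2(x)|\le C|x-x_0|^{2\alpha}$.

At $x_0$, the function $u*\varphi_\tau$ and all its scaled derivatives are $O(\omega)$. Those of $e_2*\varphi_\tau$ are $O(\omega^2)$. Expanding $U=\log(1+u*\varphi_\tau+e_2*\varphi_\tau)$ proves the displayed bounds. The last claim holds because $e^u-1$ vanishes outside $\mathbb B_R$. ∎

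**Lemma 4.** *Let $\theta$ be a power of $\tau$. Let $S=\mathcal O(\theta)$ be a matrix field that is $\mathcal O(\tau^\infty)$ outside $\mathbb B_{R+1/2}$. There are a function $V$ and an antisymmetric matrix field $\Omega$, both $\mathcal O(\theta\ell)$ and supported in $\mathbb B_{R+1}$, with*
$$\mathcal GDV+D\cdot S=D\cdot\Omega+\mathcal O(\tau\theta\ell).$$

**Proof.** Define
$$Q=-\int_0^1e^{t\Delta}\,\nabla\cdot S\,dt,\qquad\vartheta=\nabla\cdot Q,\qquad\Omega'_{il}=\partial_lQ_i-\partial_iQ_l .$$
Then $\nabla\cdot S=\Delta Q+e^\Delta\nabla\cdot S$ and $\Delta Q=\nabla\vartheta+\nabla\cdot\Omega'$. Multiplying by $\tau$ gives
$$D\cdot S=D\vartheta+D\cdot\Omega'+\mathcal O(\tau\theta).$$

We have $|\nabla^2e^{t\Delta}S|\le C\theta\min\{t^{-1},\tau^{-2}\}$, and the same holds for every scaled derivative of $S$. Integrating in $t$ gives $\vartheta,\Omega'=\mathcal O(\theta\ell)$.

Take $V=-\chi\mathcal G^{-1}\vartheta$ and $\Omega=\chi\Omega'$, with $\chi$ from Appendix A. Commuting $\chi$ with $D$ or $\mathcal G$ costs $\mathcal O(\tau\theta\ell)$, and $(1-\chi)D\cdot S=\mathcal O(\tau^\infty)$. ∎

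**Lemma 5** (Holley and Stroock, 1987; Otto and Villani, 2000). *Let $\mu$ be a Gaussian density with covariance at most $vI$, multiplied by a smooth factor with values in $[e^{-M},e^M]$ and normalized. For every probability density $p$,*
$$\mathrm{KL}(p\|\mu)\le\frac{ve^{2M}}2\,\mathbb E_p\Big|\nabla\log\frac p\mu\Big|^2,\qquad \mathcal W_2^2(p,\mu)\le2ve^{2M}\,\mathrm{KL}(p\|\mu),$$
*where $\mathcal W_2$ is the Wasserstein-2 distance.*
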